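# Feedback Policies for Brownian Motion with a Controlled Clock: Existence and Uniqueness in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a trajectory-dependent rule for running the clock of a Brownian motion in $\mathbb R^d$ can be replaced by a feedback rule with the same one-time distributions. We prove that every family of distributions that increases in the subharmonic order, and has finite right-continuous second moments, is attained by a policy that is strong Markov outside a polar set. This set can be occupied only before the process first moves. We give a necessary and sufficient condition for the family to be attainable with a continuous clock, and show that it then has exactly one continuous feedback policy, up to equality in law. Thus every continuous square-integrable isotropic martingale shares its marginals with exactly one such martingale that is strong Markov outside a polar set. No ellipticity, density or smoothness is assumed. This extends the square-integrable case of theorems of Kellerer and Lowther from the line to isotropic martingales in all dimensions.

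**Keywords** Stochastic Optimal Control · Feedback Policies · Strong Markov Property · Kellerer's Theorem · Chance Constraint

**Mathematics Subject Classification** 93E20 60G44 60J45

## 1 Introduction

In many stochastic control problems, the objective and the constraints depend on a policy only through the distribution of the state and control at each time. Expected running costs are of this kind, and so is the probability of missing a deadline. In discrete time, such problems can be posed as linear programs, and a ratio of occupation measures turns any solution into a feedback policy [1]. Palmer and Vladimirsky [2] use this correspondence for a random walk with a probabilistic constraint. They point out that the feedback form is harder to make sense of in continuous time, and expect that one must work with trajectory-dependent rules or with the linear program instead.

Our goal is to recover the correspondence in continuous time when the control is the *speed* of the motion. The walk in [2] leaves a node $x$ with probability $p(x)$. If $p$ is controlled, the continuous counterpart is $Y_t=B_{\tau_t}$, a Brownian motion in $\mathbb R^d$ run on a controlled clock. We allow the clock to pause, jump or grow singularly, and assume only that $E|B_0|^2$ and $E[\tau_t]$ are finite.

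We show that every attainable family of one-time distributions is attained by a feedback policy, meaning one that is strong Markov outside a polar set. We characterize the families attainable with a continuous clock, and prove that each of them determines its continuous feedback policy uniquely in law.

The problem is formulated in §2, and the analytic tools are developed in §3. In §4 we construct the policy as a limit of discrete randomized stopping rules and prove the main result, Theorem 4.1. In §5 we apply it to a problem with a continuum of probabilistic constraints, and show that the polar set cannot be omitted. Open questions are listed in §6.

**Relation to prior work.** On the line, Kellerer [3] proved that distributions increasing in convex order are the marginals of a Markov martingale. Lowther [4] proved that a continuous strong Markov martingale is determined by its marginals, and that one exists when they are weakly continuous and have convex supports. These theorems require only first moments. The ordinary Markov property does not suffice for uniqueness; see the survey [5], which also describes the existence of continuous strong Markov solutions in higher dimensions as open.

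The closest multidimensional result is by Pammer, Robinson and Schachermayer [6], who construct a strong Markov martingale after smoothing the marginals with a Gaussian. They show that existence can fail in $\mathbb R^4$ without smoothing, and that uniqueness fails even for the marginals of planar Brownian motion. Their counterexamples are built from anisotropic diffusions. The mimicking theorems of Gyöngy [7] and Brunick and Shreve [8] provide coefficients in feedback form, but in general give neither the strong Markov property nor uniqueness. Rost [9] characterized the distributions attainable at a single stopping time, and Sokolov [10] studies Markovian projections of stopping intensities.

In contrast, we leave the marginals unchanged and allow arbitrary degeneracy, but require isotropy. As in [3,4], existence comes from a class of Markov kernels that is stable under limits. Preservation of superharmonicity takes the place of the Lipschitz and convexity properties used there. Uniqueness adapts the energy method for degenerate parabolic equations [11] to measures without densities, using two independent particles and Motoo's theorem on additive functionals [12].

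## 2 Speed Control Problem Formulation

A *policy* consists of a filtration $(\mathcal G_s)$ satisfying the usual conditions, a $(\mathcal G_s)$-Brownian motion $B$ in $\mathbb R^d$ with $E|B_0|^2<\infty$, and stopping times $(\tau_t)_{t\ge0}$. We require that $\tau_0=0$, that $t\mapsto\tau_t$ be non-decreasing and right-continuous, and that $E[\tau_t]<\infty$. The filtration may contain additional randomness.

The controlled process is $Y_t=B_{\tau_t}$, and its *flow* is the family $\mu_t=\operatorname{Law}(Y_t)$. A policy is *continuous* if $\tau$ is. It has *speed* $p_t$ if $\tau_t=\int_0^tp_r\,dr$.

For a continuous policy, $Y$ is a continuous square-integrable martingale that is *isotropic*: $\langle Y^i,Y^j\rangle=\delta_{ij}\tau$. Every such martingale arises in this way, by the Dambis–Dubins–Schwarz construction [13].

A set is *polar* if it lies in a Borel set that Brownian motion almost surely avoids at all positive times, from every starting point. Let $(\mathcal F_t)$ be the usual augmentation of the filtration of $(Y,\tau)$. We denote the future after time $t$ by
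$$\Theta_t=\big(Y_{t\vee r},\ \tau_{t\vee r}-\tau_t\big)_{r\ge0}.$$

**Definition 2.1** A policy is a *feedback policy* if there is a Borel polar set $N$ with the following property. For each bounded measurable $\Psi$ there is a Borel function $f_\Psi$ such that, for every bounded $(\mathcal F_t)$-stopping time $T$,
$$E[\Psi(T,\Theta_T)\mid\mathcal F_T]=f_\Psi(T,Y_T)\quad\text{a.s. on }\{Y_T\notin N\}.\tag{1}$$

For a continuous policy, the increments of $\tau$ are quadratic variations of $Y$. Then (1) is just the strong Markov property of $Y$ outside $N$.

**Observation 2.1** *Almost surely, $Y_t\in N$ only when $\tau_t=0$. Hence $Y$ never returns to $N$ after leaving it. If $\mu_0$ charges no polar set, as is always the case for $d=1$, then (1) is the full strong Markov property.*

*The set $N$ may be enlarged by any polar set. We always take it to have maximal $\mu_0$-measure among polar sets. Then $1_{N^c}\mu_t$ charges no polar set for any $t$.*

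Our motivating application is probabilistically constrained speed control. Let the target $X_0\subset\mathbb R^d$ be closed, with each of its points the vertex of a truncated solid cone in $X_0$. Set $\zeta=\inf\{t:Y_t\in X_0\}$. Let the running cost $k(t,x,p)\ge0$ be continuous, and convex in $p$. Let $\epsilon:[0,\infty[\,\to[0,1]$ be arbitrary.

**PCSC** *Given $\mu_0$, minimize $E\int_0^\zeta k(t,Y_t,p_t)\,dt$ over policies with speed $p_t\in[0,1]$, subject to $P(\zeta>\pi)\le\epsilon(\pi)$ for all $\pi\ge0$.*

## 3 Attainability Criteria

### 3.1 Linear Description of Flows

We call a family of probability measures $(\mu_t)_{t\ge0}$ *admissible* if

- $m(t)=\int|x|^2d\mu_t$ is finite and right-continuous, and
- $\int h\,d\mu_t$ is non-decreasing for every smooth subharmonic $h$ with bounded second derivatives.

The flow of any policy is admissible by Itô's formula.

Let $\Gamma$ be the fundamental solution of $-\frac12\Delta$. It is a positive multiple of $-|x|$, $-\log|x|$ or $|x|^{2-d}$, according to the dimension. For an admissible family, set $u_t=\Gamma*\mu_t$ and $g_t=u_0-u_t$.

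Testing with $h=-\Gamma*\varphi$ for $0\le\varphi\in C_c^\infty$ shows that $u_t$ is non-increasing in $t$. If $\varphi$ is radial and increases to $1$, then $h-h(0)$ increases to $|x|^2/d$. Therefore
$$\mu_t-\mu_0=\tfrac12\Delta g_t,\qquad\int g_t\,dx=\frac{m(t)-m(0)}d.\tag{2}$$
We define a measure $G$ on $[0,\infty[\,\times\mathbb R^d$ by $G([0,t]\times dx)=g_t(x)\,dx$.

For any policy with this flow, Itô's formula for the same $h$ gives $\int\varphi g_t\,dx=E\int_0^{\tau_t}\varphi(B_s)\,ds$. In terms of the inverse clock $L_s=\inf\{t:\tau_t>s\}$, which is $\mathcal G_s$-measurable,
$$G(\cdot)=E\int_0^\infty1\{(L_s,B_s)\in\cdot\}\,ds.\tag{3}$$

### 3.2 Families of Superharmonic Functions

Let $\hat f(x)$ be the lower limit, as $j\to\infty$, of the averages of $f$ over the balls of radius $1/j$ about $x$. For $\alpha\ge0$, a locally integrable $f$ is *$\alpha$-superharmonic* if $\frac12\Delta f\le\alpha f$ in distributions and $f=\hat f$. We write $\kappa_r$ for the Gaussian kernel of variance $r$. A Borel set is *finely open* if Brownian motion started at any of its points almost surely stays in it for a positive time.

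We use the following classical facts [14,15].

**(F1)** An $\alpha$-superharmonic $f$ is lower semicontinuous and finely continuous. For any initial distribution, $s\mapsto f(B_s)\in\,]-\infty,\infty]$ is a.s. continuous. If $f\ge0$, then $e^{-\alpha s}f(B_s)$ is a supermartingale and $e^{-\alpha r}\kappa_r*f\uparrow f$ as $r\downarrow0$. The class is closed under finite minima and locally integrable increasing limits. An a.e. inequality between two of its members holds everywhere.

**(F2)** (Cartan) If $f$ is a decreasing limit of $\alpha$-superharmonic functions and is locally bounded below, then $\hat f$ is $\alpha$-superharmonic, $\hat f\le f$, and $\{\hat f<f\}$ is polar.

**(F3)** A finite measure $\nu$ that charges no polar set is carried by countably many disjoint Borel sets $S$, for each of which $\Gamma^+*(1_S\nu)$ is bounded.

We also need a theorem of Král and Netuka, proved probabilistically by Fitzsimmons [16].

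**(F4)** If $d\ge2$, the points at which a real Borel function has a strict local minimum in the fine topology form a polar set.

**Lemma 3.1** *Every sequence of $\alpha$-superharmonic functions $F_n:\mathbb R^d\to[0,1]$ has a subsequence converging weak\* in $L^\infty$ to an $\alpha$-superharmonic $F$. Along this subsequence:*

1. *$\liminf F_n(x_n)\ge F(x)$ whenever $x_n\to x$.*
2. *$F_n\to F$ in $L^1(\nu)$ for every finite $\nu$ that charges no polar set.*

*Proof* The distributional inequality passes to weak\* limits, which gives $F$. For part 1, note that
$$F_n(x_n)\ge e^{-\alpha r}\kappa_r*F_n(x_n)\to e^{-\alpha r}\kappa_r*F(x),$$
and let $r\downarrow0$.

In particular, $\int(F-F_n)^+d\nu\to0$. It remains to show that any subsequential limit $\ell$ of $\int F_n\,d\nu$ equals $\int F\,d\nu$.

By Mazur's lemma in $L^2(\nu+\kappa_1dx)$, some convex combinations $\tilde F_j$ of the tails of that subsequence converge both $\nu$-a.e. and Lebesgue-a.e. Their limit has $\nu$-integral $\ell$ and equals $F$ Lebesgue-a.e. Let $H_i=\inf_{j\ge i}\tilde F_j$. By (F2), $\liminf\tilde F_j=\sup_i\hat H_i$ outside a polar set. The right side is $\alpha$-superharmonic and equals $F$ a.e., hence everywhere. Thus $\ell=\int F\,d\nu$. □

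The next lemma shows that a single exceptional set in (F2) serves an entire monotone family.

**Lemma 3.2** *Let $f_t$, $a\le t\le c$, be $\alpha$-superharmonic and monotone in $t$. Call a sequence $t_j\to t$ regular if $f_{t_j}\to f_t$ a.e. There is a polar set $Z$ such that:*

1. *$f_{t_j}(x)\to f_t(x)$ for all $x\notin Z$ and all regular sequences.*
2. *Almost surely, $f_{t_j}(B_{s_j})\to f_t(B_s)$ for all regular sequences and all $s_j\to s$ with $B_s\notin Z$.*

*Proof* We may assume that the family is increasing, extend it constantly outside $[a,c]$, and consider only monotone sequences. Increasing sequences are covered by (F1). For decreasing ones, it suffices to find one polar set outside which $f_{t+}=\widehat{f_{t+}}$ for all $t$. For $d=1$ this is (F2), since polar sets are empty.

For $d\ge2$ and rational $q$, define the Borel function $b_q(y)=\inf\{t:f_t(y)>q\}$. Suppose that
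$$\widehat{f_{t+}}(x)<q<f_{t+}(x).$$
Since $f_t\le\widehat{f_{t+}}$, we have $b_q(x)=t$. From the finely open set $\{\widehat{f_{t+}}<q\}$, remove all points other than $x$ of the polar set $\{\widehat{f_{t+}}<f_{t+}\}$. What remains is a fine neighborhood of $x$. At each of its points $y\ne x$ we have $f_{t+}(y)<q$, and so $b_q(y)>t$.

Thus $x$ is a strict fine local minimum of $\arctan b_q$. Part 1 follows from (F4) by taking the union over $q$.

For part 2, choose a countable dense set $C$ containing all discontinuities of $t\mapsto\int\kappa_1\arctan f_t\,dx$. Every sequence converging to a point outside $C$ is regular. Almost surely, $s\mapsto f_r(B_s)$ is continuous for all $r\in C$.

Consider a monotone regular sequence $t_j\to t$ and a time $s$ with $B_s\notin Z$. By part 1, there are $r\le t\le r'$ in $C$ such that $t_j\in[r,r']$ eventually, with $f_r(B_s)$ and $f_{r'}(B_s)$ arbitrarily close to $f_t(B_s)$. (If $t\in C$, we use $t$ itself on any side from which the sequence does not approach.) The bounds $f_r\le f_{t_j}\le f_{r'}$ finish the proof. □

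### 3.3 Qualitative Analysis of Continuous Policies

A point $x$ is in the *fine support* of $\mu$ if every finely open Borel set containing $x$ has positive $\mu$-measure. Our criterion for continuity is:

**(C)** *$m$ is continuous, and for $G$-a.e. $(t,x)$ the point $x$ is in the fine support of $\mu_t$.*

For example, (C) holds if $m$ is continuous and $\mu_t$ has a positive density for each $t>0$.

**Lemma 3.3** *The flow of a continuous policy satisfies (C).*

*Proof* The function $m(t)=m(0)+d\,E[\tau_t]$ is continuous. By (2) and Lemma 3.2, $t\mapsto u_t(x)$ is then continuous for a.e. $x$. Hence $G=G_x(dt)\,dx$, where the measures $G_x$ have no atoms.

Call $h$ a *test function at time $t$* if it is $1$-superharmonic, $0\le h\le1$, and $h=1$ $\mu_t$-a.e. outside a polar set. We show that, for $G$-a.e. $(t,x)$, all test functions at time $t$ satisfy $h(x)=1$.

Fix $\delta>0$, and choose measurable versions of $\xi^r_s=E[e^{-(\tau_r-s)^+}\mid\mathcal G_s]$. For rational $q<r$, consider the absolutely continuous measure
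$$\lambda_{q,r}(dx)=E\int_0^\infty1\{L_s<q,\ \xi_s^r>1-\delta,\ B_s\in dx\}\,ds.$$
Let $S_{q,r}$ consist of the Lebesgue density points of the set where its density is positive. Then $S_{q,r}$ carries $\lambda_{q,r}$.

Let $h$ be a test function at a time $t\in[q,r]$. On $\{L_s<q\}$ we have $\tau_t>s$, so $h(Y_t)=1$ a.s., and optional stopping gives $h(B_s)\ge\xi^r_s$. Hence $h\ge1-\delta$ $\lambda_{q,r}$-a.e. Since $h=\hat h$, this holds at every point of $S_{q,r}$.

It therefore suffices to show that $G$ is carried by
$$W_\delta=\bigcup_{q<r}\,[q,r]\times S_{q,r}.$$
Continuity gives $\tau_{L_s}=s$ when $L_s<\infty$, and so $\xi_s^r\to1$ a.s. as $r\downarrow L_s$. By (3), for $G$-a.e. $(t,x)$ there is thus a rational $r>t$ with $x\in S_{q,r}$ for all rational $q\in\,]t,r[$. The $x$-section of $W_\delta$ then contains $]t,r[$. Only countably many points outside a subset of $\mathbb R$ can be left endpoints of intervals contained in it. Since $G_x$ has no atoms, $G$ is carried by $W_\delta$. Intersecting over $\delta=1/j$ proves the assertion about test functions.

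Finally, let $O$ be a finely open Borel set with $\mu_t(O)=0$, and let $\vartheta=\inf\{s>0:B_s\notin O\}$. Then $h(y)=E_y[e^{-\vartheta}]$ is a test function at time $t$, because the irregular points of $O^c$ form a polar set. Since $h<1$ on $O$, the conclusion follows. □

For the rest of this section we fix $a<c$. Given a continuous feedback policy, consider a continuous, non-decreasing, adapted process $C$ on $[a,c]$ with $C_a=0$ and $E[C_c]<\infty$. We call it *additive* if

- $dC$ does not charge $\{t:Y_t\in N\}$, and
- for all $r<r'$ in a countable dense set, $C_{r'}-C_r$ agrees a.s. on $\{Y_r\notin N\}$ with a measurable function of $\Theta_r$.

The following is Motoo's argument [12] in our setting.

**Lemma 3.4** *If $C^1$ and $C^2$ are additive, there is a Borel function $\chi$ with values in $[0,1]$ such that $dC^1_t=\chi(t,Y_t)\,d(C^1+C^2)_t$ almost surely.*

*Proof* Let $C=C^1+C^2$, and extend the processes constantly after $c$. With $0/0=0$, set
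$$J_t=\liminf_{j\to\infty}\frac{C^1_{t+1/j}-C^1_t}{C_{t+1/j}-C_t}.$$
Lebesgue's differentiation theorem gives $dC^1=J\,dC$.

By additivity and continuity, there is a measurable $\Psi$ with values in $[0,1]$ such that, a.s., $J_t=\Psi(t,\Theta_t)$ whenever $Y_t\notin N$. For a bounded stopping time $T$, the variable $J_T$ is $\mathcal F_T$-measurable, since the filtration is right-continuous. So (1) gives $J_T=f_\Psi(T,Y_T)$ on $\{Y_T\notin N\}$.

Apply this to $T=c\wedge\inf\{t:C_t>b\}$ and integrate over $b\in[0,C_c[$. It follows that $J_t=f_\Psi(t,Y_t)$ for $dC$-a.e. $t$. □

A *weight* is a bounded Borel function $w\ge0$. A continuous policy and a weight determine
$$\rho_t=E[w(Y_a);\,Y_t\in\cdot\,],\qquad u^\rho_t=\Gamma*\rho_t,\qquad a\le t\le c.$$
As in §3.1, for $s<t$ the difference $u_s^\rho-u_t^\rho$ is non-negative and has integral $E[w(Y_a)(\tau_t-\tau_s)]$. Every convergent sequence of times is therefore regular for this family. We call $w$ *good* if $\Gamma^+*\rho_a$ is bounded. In that case $|u^\rho_t(x)|\le K(1+|x|)$ for some constant $K$.

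Let $(Y,w)$ and $(Y',w')$ be two weighted continuous policies, with measures $\rho_t$ and $\rho_t'$. For a bounded, uniformly continuous $\varphi$ and the grid $t_i=a+i2^{-n}(c-a)$, define
$$\Sigma_n(Y,w;\rho')=\sum_{i<2^n}E\Big[w(Y_a)\,\varphi(t_i,Y_{t_i})\big(u^{\rho'}_{t_i}(Y_{t_i})-u^{\rho'}_{t_{i+1}}(Y_{t_{i+1}})\big)\Big].$$

**Lemma 3.5** *Suppose that $w'$ is good.*

1. *$\Sigma_n(Y,w;\rho')-\Sigma_n(Y',w';\rho)\to0$.*
2. *The process $X_t=u_t^{\rho'}(Y_t)$ has a càdlàg version that is a supermartingale of class (D). If $C$ is its predictable increasing part, then*
$$\Sigma_n(Y,w;\rho')\to E\Big[w(Y_a)\int_a^c\varphi(t,Y_t)\,dC_t\Big].$$
3. *If $Y$ is a feedback policy and $N$ contains the polar set of Lemma 3.2 for $u^{\rho'}$, then $\int_a^\cdot1\{Y_t\notin N\}\,dC_t$ is additive.*

*Proof*

1. Realize the two policies independently, with joint filtration $(\mathcal H_t)$. Then $D=Y-Y'$ is an isotropic martingale with clock $\tau+\tau'$. Write $\mathbb E$ for the expectation weighted by $w(Y_a)w'(Y'_a)$. Since $w'$ is good, $\mathbb E|\Gamma(D_t)|<\infty$.

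   Let $j_\delta$ be a standard radial mollifier supported in the ball of radius $\delta/2$, and let $\Gamma_\delta=\Gamma*j_\delta$. This function has bounded gradient, equals $\Gamma$ outside that ball, and increases to $\Gamma$ as $\delta\downarrow0$. Itô's formula gives
$$E[\Gamma_\delta(D_s)-\Gamma_\delta(D_t)\mid\mathcal H_s]=E\Big[\int_s^tj_\delta(D_r)\,d(\tau+\tau')_r\Bigm|\mathcal H_s\Big].\tag{4}$$
   Letting $\delta\downarrow0$ shows that $\Gamma(D_t)$ is a supermartingale under the weighted measure. Thus
$$\ell_i=\Gamma(D_{t_i})-E[\Gamma(D_{t_{i+1}})\mid\mathcal H_{t_i}]\ge0,$$
   and $\sum_i\mathbb E[\ell_i]=\mathbb E[\Gamma(D_a)-\Gamma(D_c)]$ does not depend on $n$.

   By independence, the difference in the statement equals
$$\sum_i\mathbb E\big[\big(\varphi(t_i,Y_{t_i})-\varphi(t_i,Y'_{t_i})\big)\ell_i\big].$$
   The events $|D_{t_i}|\le\delta$ contribute at most a constant times the modulus of continuity of $\varphi$ at $\delta$. On the complementary events, $\Gamma(D_{t_i})=\Gamma_\delta(D_{t_i})$. Using $\Gamma\ge\Gamma_\delta$ and (4), we obtain
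$$\sum_i\mathbb E[\ell_i;\,|D_{t_i}|>\delta]\le\mathbb E\sum_i1\{|D_{t_i}|>\delta\}\int_{t_i}^{t_{i+1}}j_\delta(D_r)\,d(\tau+\tau')_r.$$
   Since $D$ is uniformly continuous, the last sum vanishes for large $n$ on almost every path. It is bounded by $\|j_\delta\|_\infty(\tau_c+\tau_c')$, so its expectation tends to zero.

2. Take $w\equiv1$ above and integrate out $Y'$. This shows that $X$ is a supermartingale. Its mean is non-increasing, and lower semicontinuous by Fatou's lemma applied to $\Gamma(D_t)$. The mean is therefore right-continuous, and a càdlàg version exists. The bound $|X_t|\le K(1+\sup_{[a,c]}|Y|)$ gives class (D).

   In $\Sigma_n$ we may now replace $X_{t_i}-X_{t_{i+1}}$ by $C_{t_{i+1}}-C_{t_i}$. Dominated convergence gives the limit.

3. The set $\{t:Y_t\notin N\}$ is predictable and relatively open, and $X$ is continuous on it by Lemma 3.2. At predictable times, $\Delta C_T=-E[\Delta X_T\mid\mathcal F_{T-}]$. Hence $C$ has no jumps on this set.

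   For grid points $r<r'$, let
$$C^n=\sum_{r\le t_i<r'}E[X_{t_i}-X_{t_{i+1}}\mid\mathcal F_{t_i}].$$
   By (1), $C^n$ is a function of $\Theta_r$ on $\{Y_r\notin N\}$. For a bounded random variable $\xi$, with $\xi_t=E[\xi\mid\mathcal F_t]$, predictability gives
$$E[\xi C^n]=E\sum_{r\le t_i<r'}\xi_{t_i}(C_{t_{i+1}}-C_{t_i})\to E\int_r^{r'}\xi_{t-}\,dC_t=E[\xi(C_{r'}-C_r)].$$
   By Mazur's lemma, convex combinations of the $C^n$ converge a.s. to $C_{r'}-C_r$. So this increment is also a function of $\Theta_r$ on $\{Y_r\notin N\}$. □

## 4 Construction of Feedback Policies

Fix an admissible family $(\mu_t)$. For each $n$, let $\beta=2^n$ and $t_i=i2^{-n}$. Start $B$ from $\mu_0$, and observe it at the points $e_0<e_1<\cdots$ of an independent Poisson process of rate $\beta$. The discounted transition operator of this random walk is
$$Q^\alpha f=\int_0^\infty\beta e^{-(\alpha+\beta)r}\,\kappa_r*f\,dr,\qquad Q=Q^0.$$

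Define the densities
$$\tilde\Phi_i=Q\mu_{t_i}>0,\qquad\hat\Phi_i=\beta(g_{t_i}-g_{t_{i-1}})\ge0.$$
Since $\frac12Q\Delta=\beta(Q-I)$, equation (2) becomes
$$\hat\Phi_i+\tilde\Phi_i=\tilde\Phi_{i-1}+Q\hat\Phi_i.\tag{5}$$
This is a balance equation of the kind used in [2, §3.3], whose notation we borrow. We form the corresponding stopping probabilities
$$A_i=\tilde\Phi_i/(\hat\Phi_i+\tilde\Phi_i),$$
choosing Borel versions with values in $]0,1]$.

Set $\tau_0^n=e_0$. Stage $i\ge1$ begins at $\tau^n_{t_{i-1}}$. At each observation time $e$, including the one at which it begins, the stage ends with probability $A_i(B_e)$. We denote its end by $\tau^n_{t_i}$ and put $Y^n_{t_i}=B(\tau^n_{t_i})$.

For $\alpha>0$, an $\alpha$-superharmonic $\phi$ with values in $[0,1]$, and a grid point $c$, define bounded functions by
$$V^n_{c,c}=\phi,\qquad V^n_{t_{i-1},c}=A_iV^n_{t_i,c}+(1-A_i)\,Q^\alpha V^n_{t_{i-1},c}.\tag{6}$$
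Then $V^n_{t,c}(Y^n_t)$ is the conditional expectation of $e^{-\alpha(\tau^n_c-\tau^n_t)}\phi(Y^n_c)$ given the stages up to $t$. We set $F^n_{t,c}=Q^\alpha V^n_{t,c}$.

**Lemma 4.1** *For grid points $t\le c$:*

1. *$Y^n_t$ has distribution $Q\mu_t$, and $E[\tau^n_t]=\beta^{-1}+\int g_t\,dx$.*
2. *$F^n_{t,c}$ is $\alpha$-superharmonic and non-decreasing in $t$, and $0\le F^n_{t,c}\le V^n_{t,c}\le\phi$. It is non-increasing in $c$.*

*Proof* Suppose that stage $i$ starts with density $\tilde\Phi_{i-1}$. The expected number of its observations has a density $\Phi'$, which is the least non-negative solution of
$$\Phi=\tilde\Phi_{i-1}+Q\big((1-A_i)\Phi\big).$$
By (5), $\Phi=\hat\Phi_i+\tilde\Phi_i$ is an integrable solution. Subtracting and integrating gives $\int A_i(\Phi-\Phi')\,dx=0$, so $\Phi'=\Phi$. The stage therefore ends with density $\tilde\Phi_i$, after $\int\hat\Phi_i\,dx$ moves on average. Induction and Wald's identity give part 1.

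For part 2, we show by backward induction that $Q^\alpha V^n_{t,c}\le V^n_{t,c}$. This holds for $\phi$. Suppose that it holds for $f=V^n_{t_i,c}$, and write $V=V^n_{t_{i-1},c}$. The monotone contraction $v\mapsto A_if+(1-A_i)Q^\alpha v$ maps $f$ below $f$, so its fixed point satisfies $V\le f$. Then $Q^\alpha V\le Q^\alpha f\le f$, and (6) gives $V\ge Q^\alpha V$.

The $\alpha$-superharmonicity follows from the resolvent identity
$$Q^\alpha V=\beta\int_0^\infty e^{-\alpha r}\kappa_r*(V-Q^\alpha V)\,dr.$$
Finally, $V^n_{c,c'}\le\phi$ for $c'>c$, and (6) preserves order. This gives the monotonicity in $c$. □

### 4.1 Analysis of the Limit

**Theorem 4.1** *Let $(\mu_t)_{t\ge0}$ be an admissible family on $\mathbb R^d$, $d\ge1$.*

1. *It is the flow of a feedback policy.*
2. *It is the flow of a continuous policy if and only if (C) holds. In that case it is the flow of a continuous feedback policy.*
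3. *Any two continuous feedback policies with this flow give the same law to $(Y,\tau)$. Under (C), the processes $(Y^n,\tau^n)$ converge to this law in finite-dimensional distributions at dyadic times.*
4. *If $G(dt,dx)=\bar p(t,x)\,\mu_t(dx)\,dt$ for a Borel $\bar p\ge0$, then (C) holds and the continuous feedback policy has speed $\bar p(t,Y_t)$. This applies to the flow of any policy with a speed $p_t$, with $\bar p(t,x)=E[p_t\mid Y_t=x]$.*

*Proof*

**1.** For each integer $\alpha\ge1$, choose countably many continuous $\alpha$-superharmonic functions $\phi:\mathbb R^d\to[0,1]$ whose closed linear span contains $C_0(\mathbb R^d)$. Normalized $\alpha$-potentials of non-negative functions in $C_c$ will do. We also include $\phi\equiv1$. Let $\mathbb D$ denote the non-negative dyadic rationals.

By Lemmas 3.1 and 4.1, we can pass to a subsequence along which

- $F^n_{t,c}\to F_{t,c}$ weak\*, for all chosen $(\alpha,\phi)$ and all $t\le c$ in $\mathbb D$, and
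- $(B,(\tau^n_t)_{t\in\mathbb D})$ converges in law to some $(B,(\tau_t)_{t\in\mathbb D})$.

*The limit is a policy.* This step is the compactness of randomized stopping times [17]. For each $s$, the independence of $B_{s+\cdot}-B_s$ from $(B_{\cdot\wedge s},(\tau^n_t\wedge s)_{t\in\mathbb D})$ passes to the limit. So $B$ is a Brownian motion in the augmented filtration generated by these stopped variables, and each $\tau_t$ is a stopping time.

The variables $Y^n_t$ converge jointly to $Y_t=B_{\tau_t}$, which therefore has law $\mu_t$. Fatou's lemma gives $\tau_0=0$ and $E[\tau_t-\tau_s]\le\int(g_t-g_s)\,dx$. By (2), $\tau$ is right-continuous on $\mathbb D$. Extending it by right limits gives a policy with flow $(\mu_t)$.

*Dyadic times.* Let $N$ be a polar set of maximal $\mu_0$-measure. For $t\le c$ in $\mathbb D$, set
$$\mathcal F^0_t=\sigma(Y_r,\tau_r:r\in\mathbb D,\ r\le t),\qquad H=E\big[e^{-\alpha(\tau_c-\tau_t)}\phi(Y_c)\mid\mathcal F^0_t\big].$$
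Let $\Psi\ge0$ be a bounded continuous function of finitely many generators of $\mathcal F_t^0$, and let $\Psi^n$ be its value on the $n$th approximation. Skorokhod's representation, Lemma 3.1(1) and Fatou's lemma give
$$E[\Psi H]=\lim E[\Psi^nV^n_{t,c}(Y^n_t)]\ge\liminf E[\Psi^nF^n_{t,c}(Y^n_t)]\ge E[\Psi F_{t,c}(Y_t)].$$
Hence $H\ge F_{t,c}(Y_t)$.

On the other hand, for $\varphi\in C_c$ we have $\|Q(\varphi V^n_{t,c})-\varphi F^n_{t,c}\|_\infty\to0$. Therefore
$$E[\varphi(Y_t)H]=\lim\int Q(\varphi V^n_{t,c})\,d\mu_t=\lim\int\varphi F^n_{t,c}\,d\mu_t.$$
The equality of the outer terms extends to $\varphi=1_{N^c}$ by approximation in $L^1(\mu_t)$. By Lemma 3.1(2), $H$ and $F_{t,c}(Y_t)$ then have the same integral over $\{Y_t\notin N\}$. Consequently,
$$H=F_{t,c}(Y_t)\quad\text{on }\{Y_t\notin N\}.\tag{7}$$

*Stopping times.* For real $t<c$, let $f_{t,c}$ be the regularization, as in (F2), of
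$$\inf\{F_{q,c}:q\in\mathbb D,\ t<q\le c\},$$
and set $f_{c,c}=\phi$. This family is jointly Borel, increasing in $t$, and right-continuous for a.e. convergence. For dyadic $q\in\,]t,c]$,
$$f_{t,c}\le F_{q,c}\le f_{q,c}.\tag{8}$$
Add to $N$ the polar sets that Lemma 3.2 assigns to these countably many families.

Let $T$ be a bounded stopping time, and let $\Lambda\in\mathcal F_T$ be contained in $\{T<c,\ Y_T\notin N\}$. Let $T_j$ be the first multiple of $2^{-j}$ strictly after $T$. Up to null sets, $\Lambda\cap\{T_j=q\}\in\mathcal F^0_q$, and $Y_{T_j}\notin N$ on $\Lambda$. So for large $j$, (7) gives
$$E[e^{-\alpha\tau_c}\phi(Y_c);\Lambda]=E[e^{-\alpha\tau_{T_j}}F_{T_j,c}(Y_{T_j});\Lambda].$$
By (8), $F_{T_j,c}(Y_{T_j})$ lies between $f_{T,c}(Y_{T_j})$ and $f_{T_j,c}(Y_{T_j})$. Both bounds tend to $f_{T,c}(Y_T)$ by Lemma 3.2(2). Hence
$$E[e^{-\alpha(\tau_c-\tau_T)}\phi(Y_c)\mid\mathcal F_T]=f_{T,c}(Y_T)\quad\text{on }\{T<c,\ Y_T\notin N\}.\tag{9}$$

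The closed span of the functions $e^{-\alpha r}\phi(y)$ contains $C_0([0,\infty[\,\times\mathbb R^d)$. By the monotone class theorem, (1) holds for all bounded Borel functions of $(T,\tau_{T\vee c}-\tau_T,Y_{T\vee c})$. Successive conditioning at times $T\vee c_1\le\cdots\le T\vee c_l$, followed by another monotone class argument, gives (1) in general.

**2.** Necessity is Lemma 3.3. For sufficiency, we use the policy of part 1 and the functions corresponding to $\alpha=1$, $\phi\equiv1$. Let $h_t$ be the increasing limit of $f_{t,c}$ as $c\downarrow t$ in $\mathbb D$. It is jointly Borel and $1$-superharmonic, with values in $[0,1]$. By (9) and the right-continuity of $\tau$,
$$h_t=1\quad\mu_t\text{-a.e. outside }N.\tag{10}$$

The set $\{h_t<1\}\setminus N$ is finely open and $\mu_t$-null, so it misses the fine support of $\mu_t$. Also, $G$ does not charge $[0,\infty[\,\times N$, since $N$ is Lebesgue-null. Thus (C) implies
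$$m\text{ is continuous},\qquad h_t(x)=1\ \text{ for }G\text{-a.e. }(t,x).\tag{11}$$
We show that (11) forces $\tau$ to be continuous.

Let $\mathbb D'\supset\mathbb D$ be a countable set such that, for $t\notin\mathbb D'$ and dyadic $c>t$, we have $f_{r,c}\uparrow f_{t,c}$ everywhere as $r\uparrow t$. Such a set exists by monotonicity and (F1). By (3) and (11), for a.e. $s>0$ the following hold almost surely:

- $\tau_q\ne s$ for all $q\in\mathbb D$;
- $L_s\notin\mathbb D'$;
- $h_{L_s}(B_s)=1$ if $L_s<\infty$.

Fix such an $s$, and take $q<q'\le c$ in $\mathbb D$. On $\{\tau^n_q<s<\tau^n_{q'}\}$, the $n$th approximation is at time $s$ in a stage $i$ with $t_{i-1}\ge q$. The Poisson clock and the rule $A_i$ are memoryless. So the conditional expectation of $e^{-(\tau^n_c-s)}$, given the history up to $s$, is
$$Q^1V^n_{t_{i-1},c}(B_s)\ge F^n_{q,c}(B_s).$$
Passing to the limit with Lemma 3.1(1), we get
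$$E[e^{-(\tau_c-s)};\,q<L_s<q']\ge E[F_{q,c}(B_s);\,q<L_s<q'].$$

Sum this over finer and finer dyadic partitions of a dyadic interval $[a,c]$. By (8) and $L_s\notin\mathbb D'$,
$$E[e^{-(\tau_c-s)};\,a<L_s<c]\ge E[f_{L_s,c}(B_s);\,a<L_s<c].$$
Next, sum over all dyadic intervals $[a,c]$ of length $2^{-j}$ and let $j\to\infty$. This gives
$$E[e^{-(\tau_{L_s}-s)};\,L_s<\infty]\ge E[h_{L_s}(B_s);\,L_s<\infty]=P(L_s<\infty).$$

Thus, almost surely, $\tau_{L_s}=s$ for a.e. $s$ with $L_s<\infty$. A jump of $\tau$ at $t$ would violate this for all $s\in\,]\tau_{t-},\tau_t[$. Hence $\tau$ is continuous.

**3.** Let $Y^1$ and $Y^2$ come from two continuous feedback policies with flow $(\mu_t)$, and take a common exceptional set $N$. Fix $a<c$ and a good weight $w$ that vanishes on $N$. Set
$$\rho^j_t=E[w(Y^j_a);\,Y^j_t\in\cdot\,],\qquad j=1,2.$$
Then $\rho^1_a=\rho^2_a$, and we claim that $\rho^1_c=\rho^2_c$.

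Add to $N$ the polar sets of Lemma 3.2 for $u^{\rho^1}$ and $u^{\rho^2}$. This changes $N$ only by a $\mu_a$-null set. Let $C^{ij}$ be the predictable increasing part of $u^{\rho^j}_t(Y^i_t)$. Define finite measures on $[a,c]\times\mathbb R^d$ by
$$R^{ij}(\varphi)=E\Big[w(Y^i_a)\int\varphi(t,Y^i_t)\,dC^{ij}_t\Big],\qquad M^{ij}(\varphi)=E\int\varphi(t,Y^i_t)\,dC^{ij}_t.$$

Lemma 3.5, with both weights equal to $w$, gives
$$R^{12}=R^{21}.\tag{12}$$
With weights $1$ and $w$, it gives $M^{ij}(\varphi)=\lim\Sigma_n(Y^j,w;\mu)$. The right side does not involve $i$, so
$$M^{1j}=M^{2j}=:M^j.\tag{13}$$

Restrict all these measures to $[a,c]\times N^c$. This leaves the $R^{ij}$ unchanged, by Observation 2.1. Let $M=M^1+M^2$. By Lemmas 3.4 and 3.5(3), there are Borel functions $\chi^{ij}\ge0$ with $\chi^{i1}+\chi^{i2}=1$ such that, outside $N$,
$$dC^{ij}_t=\chi^{ij}(t,Y^i_t)\,d(C^{i1}+C^{i2})_t.$$
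Taking expectations and using (13) gives $M^j=\chi^{ij}M$. Thus $\chi^{1j}=\chi^{2j}=:\chi^j$ holds $M$-a.e.

Since $w$ is bounded, $R^{i1}+R^{i2}=\theta^iM$ for some $\theta^i\ge0$. Taking weighted expectations now gives
$$R^{ij}=\theta^i\chi^jM.$$
By (12), $\theta^1\chi^2=\theta^2\chi^1$, and so $\theta^i=(\theta^1+\theta^2)\chi^i$. It follows that
$$R^{11}-R^{12}-R^{21}+R^{22}=(\theta^1+\theta^2)(\chi^1-\chi^2)^2M\ge0.\tag{14}$$

Write $I(\rho,\rho')=\iint\Gamma(x-y)\,\rho(dx)\,\rho'(dy)$. The total mass of $R^{ij}$ is $I(\rho^i_a,\rho^j_a)-I(\rho^i_c,\rho^j_c)$. Hence (14) gives
$$I(\eta,\eta)\le0,\qquad\text{where }\eta=\rho^1_c-\rho^2_c.$$

For a unit vector $z_0$, we have in every dimension
$$\Gamma(z)-\Gamma(z_0)=\int_0^\infty\big(\kappa_r(z)-\kappa_r(z_0)\big)\,dr,$$
and the sign of the integrand does not depend on $r$. Since $w$ is good, $\Gamma(x-y)$ is integrable for $|\eta|\otimes|\eta|$. Since $\eta$ has total mass zero, Fubini's theorem gives
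$$I(\eta,\eta)=\int_0^\infty\|\kappa_{r/2}*\eta\|_{L^2}^2\,dr.$$
Therefore $\eta=0$, which proves the claim.

By (F3), the claim extends to every weight that vanishes on $N$. The two policies thus have the same transition probabilities from time $a$ to time $c$, $\mu_a$-a.e. outside $N$, for all $a<c$. By (1), the conditional law of the path after $a$ is then the same function of the current state for both policies, outside $N$. This settles the case $\mu_0(N)=0$.

In general, let $T_n$ be the first multiple of $2^{-n}$ at which $Y\notin N$. For a grid point $t>0$,
$$P(T_n=t,\ Y_t\in\cdot\,)=1_{N^c}\mu_t-P(Y_{t-2^{-n}}\notin N,\ Y_t\in\cdot\,).$$
The right side is the same for both policies. So are the laws of $Y_0$ on $\{T_n=0\}$ and on $\{T_n=\infty\}$, which are $1_{N^c}\mu_0$ and $\lim_{t\to\infty}1_N\mu_t$.

Hence the process $Y_{t\vee T_n}$, read as $Y_0$ when $T_n=\infty$, has the same law for both policies. It converges uniformly to $Y$, because $Y$ is continuous and is constant until it leaves $N$. So $Y^1$ and $Y^2$ have the same law, and their quadratic variations determine the clocks.

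Under (C), parts 1 and 2 apply to every subsequence of the approximations. Uniqueness of the limit gives convergence of the whole sequence.

**4.** The hypothesis makes $m$ continuous, and together with (10) it gives (11). The policy of part 1 is therefore continuous, and (C) holds by Lemma 3.3.

Let $\tau'_t=\int_0^t\bar p(r,Y_r)\,dr$. By (3),
$$E\int\varphi(t,Y_t)\,d\tau_t=\int\varphi\,dG=E\int\varphi(t,Y_t)\,d\tau'_t$$
for all Borel $\varphi\ge0$. In particular, both processes are additive on every $[0,c]$. Lemma 3.4 gives $d\tau=\chi(t,Y_t)\,d(\tau+\tau')$. Then $G=2\chi G$, so $\chi=\frac12$ holds $G$-a.e. and $\tau=\tau'$. The last assertion follows from (3). □

## 5 Examples

**Example 5.1** *If PCSC is feasible, it has an optimal feedback policy with speed $\bar p(t,Y_t)$.*

The laws of $(Y,\tau)$ with initial distribution $\mu_0$ and speed in $[0,1]$ form a weakly compact set. The event $\{\zeta>\pi\}$ is open in path space, so each constraint is closed. The cost is lower semicontinuous, since $k$ is non-negative, continuous and convex in $p$. Hence a trajectory-dependent minimizer exists. We may set its speed to zero after $\zeta$.

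Apply Theorem 4.1(4) to the flow of this minimizer. The measure $G$ does not charge $[0,\infty[\,\times X_0$. By the cone condition, Brownian motion spends positive time in $X_0$ immediately after hitting it. So (3) forces the feedback policy to stop on reaching $X_0$ as well.

For both policies, therefore, $P(\zeta>\pi)=\mu_\pi(X_0^c)$, and all the constraints are preserved. The cost does not increase, since Jensen's inequality gives
$$k(t,x,\bar p(t,x))\le E[k(t,x,p_t)\mid Y_t=x].$$

**Example 5.2** *Mixing two policies.* Choose between two continuous policies, with flows $\mu^f$ and $\mu^s$, by an initial coin toss. The result is usually not Markov. By Theorem 4.1, its flow $\mu=(1-\gamma)\mu^f+\gamma\mu^s$ belongs to exactly one continuous feedback policy. If the two policies have feedback speeds $p^f$ and $p^s$, the new speed is
$$\bar p(t,\cdot)=\frac{d\big((1-\gamma)p^f\mu^f_t+\gamma p^s\mu^s_t\big)}{d\mu_t}.$$
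This is the continuous counterpart of the mixing formula (25) in [2].

**Example 5.3** *The polar set cannot be omitted.* Let $d=3$ and $Y_0=0$. Choose a smooth $\bar p:\,]0,\infty[\,\times\mathbb R^3\to\,]0,1]$ such that, for $t\le\frac12$,
$$\bar p(t,x)=1\ \text{ if }|x|\ge t^{2/3},\qquad\bar p(t,x)=2t\ \text{ if }|x|\le t^{3/4}.$$

Almost surely, $|B_t|>t^{2/3}$ and $|B_{t^2}|<t^{3/4}$ for all small $t>0$. This follows from the Dvoretzky–Erdős test and the law of the iterated logarithm. So both $B_t$ and $B_{t^2}$ have speed $\bar p(t,Y_t)$ up to a positive stopping time. Continue each by solving $dY=\sqrt{\bar p(t,Y)}\,dW$, which is well posed from positive times. Choose between the two processes with a fair coin.

The result is a continuous feedback policy with $N=\{0\}$. The coin equals $\lim_{t\downarrow0}\tau_t/t$, so it is $\mathcal F_0$-measurable, and the strong Markov property fails at time $0$. By Theorem 4.1(3), no continuous policy with this flow is strong Markov without an exceptional set.

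## 6 Conclusions

For Brownian motion with a square-integrable initial state and an integrable clock, feedback policies attain every attainable flow. Continuous feedback policies correspond one-to-one, in law, to the admissible flows satisfying (C). They are limits of the randomized stopping rules given by the discrete occupation-measure formula. Linear programming over flows therefore loses nothing when the final policy must be in feedback form.

Several questions remain. We do not claim uniqueness for clocks with jumps. That would require a multidimensional version of Lowther's almost-continuity condition [4], and (C) suggests requiring the path crossed during a jump to avoid the fine support of $\mu_t$.

We have also not treated early termination as a second control alongside the speed. State-dependent killing destroys the superharmonicity in Lemma 4.1, so a different compactness argument would be needed.

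Finally, the proofs rest mainly on potential theory and on the symmetry of $\Gamma$. It is natural to ask whether they extend to other reversible diffusions, and whether the second-moment assumption can be removed.
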